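# Sharp Thresholds for Holding Out Contexts in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns adversarial contextual bandits in metric spaces. The paper "A hierarchical nearest neighbour approach to contextual bandits" lets the comparator hold out any set of contexts, and bounds the regret by a packing number. That number still counts the held-out contexts, and is taken at a small fraction $z<1/24$ of the local distance between contexts assigned different actions. We ask for which $z$ the held-out contexts can be left out of the count, and find two sharp thresholds. For $z<1/2$ a fast nearest neighbour algorithm succeeds, with no dependence of the regret on the aspect ratio. For $1/2\le z<1$ square-root regret is attainable, but under the sparse LPN assumption no polynomial-time algorithm has polynomially sublinear regret. For $z\ge1$ learning is impossible. When the held-out contexts are counted, the computational gap disappears.

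## 1 Introduction

In a contextual bandit problem over a metric space, a learner repeatedly sees a context, picks one of $K$ actions, and observes the loss of that action. We make no assumptions about the space, the contexts or the losses.

Pasteris, Hicks and Mavroudis [2] gave the meta-algorithm CBNN for this problem. It is told an earlier trial $p_t$ on each trial $t$, and competes with the policies that rarely differ between $t$ and $p_t$. Their later algorithm HNN [1] chooses $p_t$ so that the comparator may hold out any set of trials, called a *margin*. The regret of HNN depends on a packing number $\Psi(z)$, in which contexts must be separated by $z$ times their distance to a retained context with a different action.

The margin is still counted in $\Psi(z)$, and Section 2 shows that it can force HNN to have linear regret. Also, the analysis needs $z<1/24$. This constant matters: halving $z$ can multiply a packing number by $2^D$ in $D$ dimensions, and by an unbounded factor in general. So let $\Psi^\circ(z)$ be the packing number of the retained contexts alone. For which $z$ can the regret be polynomial in $\Psi^\circ(z)$, or in $\Psi(z)$, and polynomially sublinear in the number $T$ of trials? We prove the following.

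| Scale | Margin not counted | Margin counted |
|---|---|---|
| $0<z<1/2$ | polynomial time | polynomial time |
| $1/2\le z<1$ | possible, but not in polynomial time | polynomial time |
| $z\ge1$ | impossible | impossible |

Only the computational lower bound is conditional. It assumes the hardness of sparse learning parity with noise (LPN). Our algorithm for the top left entry, *sampled nearest neighbour* (SNN), has regret growing as $T^{2/3}$ for every $z<1/2$. The exponent can be brought arbitrarily close to $1/2$ by taking a smaller constant $z$.

Bandits with metric contexts were studied earlier under Lipschitz assumptions on the losses (see e.g. [4]). The margin bounds for metric classification in [5] and [6] use the dimension or a cover of the whole space. The work [3] avoids covering unwanted contexts, but it needs an abstention action and a known context set, and its bound for balls requires them to be disjoint. A sharp margin threshold for distance-based classifiers appears in [7]. That threshold is statistical and concerns a different class.

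Several of our tools come from elsewhere. Opening centres at random is an idea of [8], and nearest neighbours in nested samples are used in [9]. Our inefficient algorithm combines condensing [10] with the expert construction of [11]. Our lower bound turns a learner into a distinguisher for noisy parities, as in [12]. It uses a function with no low-degree part, as in [13], and an affine version of the flag graph studied in [14].

## 2 The Issue with Hierarchical Nearest Neighbour

We begin with an example in which the margin defeats HNN. Recall that HNN puts trial $1$ on level $0$. On trial $t$ it finds the deepest level $d$ with a trial within $2^{-d}$ of $t$, takes $p_t$ to be the nearest trial on that level, and puts $t$ on level $d+1$.

Let $T=6m+1$ and let trial $1$ be at distance $1$ from all others. The remaining trials arrive in $m$ consecutive *legs* of six. A fair coin assigns each leg to one of two stars, where it occupies its own ray. The $d$-th trial of a leg is at distance $\frac34 2^{-d}$ from the centre of its star. Distances within a star are path lengths, and trials in different stars are at distance $1$. There is one action per star. On the last trial of a leg, the action of the other star has loss $1$. All other losses are $0$.

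By induction, the $d$-th trial of each leg goes on level $d$. Indeed, earlier trials on any level $d'\ge d$ are further than $2^{-d'}$ from it, while its predecessor in the leg (or trial $1$, if $d=1$) is its nearest trial on level $d-1$ and is within $2^{-(d-1)}$. Every leg therefore becomes a path hanging from trial $1$. The tree reveals nothing about the coins, so HNN has expected loss $m/2$.

Now retain only the last trial of each leg. The comparator that follows the stars has loss $0$, and $\Psi^\circ(z)=2$ for all $z\ge3/128$. Longer legs give the same conclusion for any constant $z>0$. On this example SNN has regret $\tilde{\mathcal O}(T^{2/3})$.

## 3 Problem Description

We use the game of [1]. Nature fixes a metric $\Delta$ on $[T]$, with $0<\Delta_{s,t}\le1$ for $s\ne t$. For each $t\in[T]$ and $a\in[K]$ it also fixes a distribution on $[0,1]$, from which a loss $\ell_{t,a}$ is independently drawn. Trial $t$ has three steps:

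1. Learner is shown $\Delta_{s,t}$ for all $s<t$.
2. Learner picks $a_t\in[K]$.
3. Learner incurs and observes $\ell_{t,a_t}$.

So that running time is meaningful, distances are integer multiples of $2^{-B}$ for some $B$ polynomial in $T$. Learner knows $T$, $K$ and $B$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $T$ and $K$, and $[\![\cdot]\!]$ is the indicator function.

## 4 The Algorithm

SNN has parameters $h\in\mathbb N$, $c\ge1$, $\beta\ge1$ and $\rho\in(0,\sqrt{KT}]$. For $i\in[h]$ let

$$q_i:=\frac{\rho}{\beta^i\sqrt{KT}}.$$

Each trial $t$ receives a level $d_t\in\{0,\dots,h\}$, starting with $d_1\leftarrow h$. For $t>1$ and $i\in[h]$, let $n_i(t)$ be a $c$-nearest neighbour of $t$ in $\{s<t\mid d_s\ge i\}$, found by a deterministic search. This means that its distance from $t$ is at most $c$ times the least possible. On trial $t>1$ the algorithm runs as follows:

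1. Draw $d_t$ independently, with $\Pr[d_t\ge i]=q_i$ for all $i\in[h]$.
2. Set $p_t\leftarrow n_{\min(d_t+1,h)}(t)$.
3. Pass $p_t$ to CBNN, run with parameter $\rho$, and play the action it returns.
4. Pass the observed loss to CBNN.

Trial $1$ is passed to CBNN without a parent. When $c=1$, the algorithm only needs to compare distances.

## 5 Performance

A *comparator* is a policy $\boldsymbol y\in[K]^T$ together with a margin $\mathcal M\subseteq[T]$, such that $\boldsymbol y$ is not constant on the *retained* set $\mathcal R:=[T]\setminus\mathcal M$. It is unknown to Learner. For $t\in[T]$ and $\lambda\ge1$ define

$$\gamma_t:=\min\{\Delta_{s,t}\mid s\in\mathcal R\wedge y_s\ne y_t\},\qquad \theta_t:=\min\{\Delta_{s,t}\mid s\in\mathcal R\},$$

$$\mathcal Y_t(\lambda):=\{y_s\mid s\in\mathcal R\wedge\Delta_{s,t}\le\lambda\theta_t\},\qquad \mu_t(\lambda):=\max\{\mathbb E[\ell_{t,a}]\mid a\in\mathcal Y_t(\lambda)\}.$$

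The *regret* is

$$R(\lambda):=\sum_{t\in[T]}\big(\mathbb E[\ell_{t,a_t}]-\mu_t(\lambda)\big).$$

A retained trial has $\mathcal Y_t(\lambda)=\{y_t\}$, and a held-out trial is charged for the worst nearby action. This is the benchmark of [1], except that we restrict $s$ to $\mathcal R$ in $\mathcal Y_t(\lambda)$. The restriction can only strengthen our upper bounds, and does not affect our lower bounds.

A set $\mathcal S\subseteq[T]$ is a *$z$-packing* if $\Delta_{s,t}>z\min(\gamma_s,\gamma_t)$ for all distinct $s,t\in\mathcal S$. Let $\Psi(z)$ be the largest size of a $z$-packing, and $\Psi^\circ(z)$ the largest size of one contained in $\mathcal R$. Both are non-increasing in $z$. The main term in the bound for HNN is $(\rho+\Psi(z)\ln(1/\Omega)/\rho)\sqrt{KT}$, where $z<1/24$ and $\Omega:=\min_t\gamma_t$.

We say that an algorithm *learns at scale $z$* if there are constants $\lambda\ge1$ and $A\in\mathbb N$ such that, in every game and for every comparator,

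$$R(\lambda)\le A\,(K\Psi^\circ(z))^A\,T^{1-1/A}.$$

**Theorem 5.1.** *For all constants $h\in\mathbb N$ and $c\ge1$ there is $z_h>0$, with $z_1=1/(2c)$, such that the following holds. For every constant $z\in(0,z_h)$ there is a constant $\lambda$ for which SNN has, for every comparator,*

$$R(\lambda)\le\tilde{\mathcal O}\left(\left(\rho+\frac{\beta\,\Psi^\circ(z)}{\rho}\right)\sqrt{KT}+\frac{|\mathcal M|}{\beta^h}\right).$$

*Each trial takes one $c$-nearest neighbour search, at most $h$ insertions, and $\mathcal O(\ln(T)^2\ln(K))$ further time.*

With navigating nets [15], the time per trial is polylogarithmic under the same conditions as for HNN: $c>1$, bounded doubling dimension and polynomial aspect ratio. Two settings of the parameters are of interest.

- Taking $\beta=T^{1/(2h+1)}$ and $\rho=\sqrt\beta$ gives regret $\tilde{\mathcal O}(\Psi^\circ(z)\sqrt K\,T^{(h+1)/(2h+1)})$. With $h=c=1$, SNN therefore learns at every scale $z<1/2$. Tuning $\rho$ replaces $\Psi^\circ(z)$ by its square root.
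- Taking $h=c=1$ and $\beta$ polylogarithmic gives regret $\epsilon|\mathcal M|+\tilde{\mathcal O}((\rho+\Psi^\circ(z)/\rho)\sqrt{KT})$ for any constants $\epsilon>0$ and $z<1/2$.

With unlimited computation the scale can be doubled, and no more.

**Theorem 5.2.** *For every $\rho>0$ there is an algorithm such that, for every $z\in(0,1)$ and every comparator,*

$$R\left(\frac{500}{1-z}\right)\le\tilde{\mathcal O}\left(\left(\rho+\frac{\Psi^\circ(z)}{\rho}\right)\sqrt{KT}\right).$$

*For $z\ge1$, every algorithm has a game and a comparator with $K=2$, $\Psi(z)=1$ and $R(\lambda)\ge T/2-1$ for all $\lambda$.*

We now state our hardness assumption. A *$k$-sample* is a uniformly random tuple $(i_1,\dots,i_k)$ of distinct elements of $[n]$ together with a sign. In the *null* case the sign is uniform. In the *planted* case it is $(-1)^{u_{i_1}+\dots+u_{i_k}}e$. Here $\boldsymbol u\in\mathbb F_2^n$ is a uniform secret shared by all samples, and $e$ is an independent *noise sign*, equal to $-1$ with probability $1/4$.

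**Assumption 5.3 (sparse LPN).** *For every $C\in\mathbb N$ there is $k\ge C$ such that no randomised polynomial-time algorithm, given $n^C$ $k$-samples, distinguishes the two cases with error probability $o(1)$.*

Assumptions of this kind go back to [17]. Known polynomial-time algorithms need about $n^{k/2}$ samples, and [12] and [18] survey the evidence.

**Theorem 5.4.** *Under Assumption 5.3, no randomised polynomial-time algorithm learns at any scale $z\ge1/2$. This holds even when $K=2$ and all non-zero distances are $1/2$ or $1$.*

The threshold $1/2$ comes from the triangle inequality. Two retained trials that are closer than half of $\gamma_t$ to a common centre, where $t$ is one of them, must share an action. So below the threshold a held-out trial is a safe centre. Above it the centre must itself be retained, and Learner cannot tell which trials are.

We leave open the best exponent of $T$ attainable in polynomial time at a given $z<1/2$. In particular, the bound of [1] can be smaller than ours when $\Psi(z)$ and $\ln(1/\Omega)$ are both small. One can have both bounds in polynomial time. The simple form of CBNN in [2, Section 4.1] is Exp4 with a prior determined by the tree, and it suffices to average the priors of the two trees.

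## 6 When the Margin is Counted

The barrier at $1/2$ is specific to $\Psi^\circ$. For the original packing number of [1], polynomial time suffices all the way to the statistical limit.

**Theorem 6.1.** *For every constant $z\in(0,1)$ there are constants $\lambda\ge1$ and $\delta>0$ and a polynomial-time algorithm with, for every comparator,*

$$R(\lambda)\le\tilde{\mathcal O}\big(\Psi(z)\,T^{1-2\delta}+\sqrt K\,T^{1-\delta}\big).$$

This is consistent with Theorem 5.4. In the hard games, a held-out trial close to retained trials of both actions has $\gamma_t=1/2$, and any set of such trials is a $z$-packing.

## 7 Proof of Theorem 5.1

Fix a comparator. We first give two lemmas that later sections will also use.

**Definition 7.1.** Let $w_t$ be a retained trial nearest to $t$. Let $\tau_t(\lambda)$ be the distance from $t$ to the nearest $s\in\mathcal R$ with $y_s\notin\mathcal Y_t(\lambda)$, or $\infty$ if there is none. For a policy $\hat{\boldsymbol y}$ let $\Phi(\hat{\boldsymbol y}):=1+\sum_{t>1}[\![\hat y_t\ne\hat y_{p_t}]\!]$.

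By the definition of $\mathcal Y_t(\lambda)$, and since it contains $y_{w_t}$, we have

$$\theta_t\le\tau_t(\lambda)/\lambda,\qquad\gamma_{w_t}\le\tau_t(\lambda)+\theta_t.\tag{1}$$

**Lemma 7.2.** *Suppose that the parents and a policy $\hat{\boldsymbol y}$ are chosen independently of the losses and of the randomisation of CBNN. Then*

$$R(\lambda)\le\mathbb E\big|\{t\mid\hat y_t\notin\mathcal Y_t(\lambda)\}\big|+\tilde{\mathcal O}\big((\rho+\mathbb E[\Phi(\hat{\boldsymbol y})]/\rho)\sqrt{KT}\big).$$

*Proof.* Theorem 3.3 of [2] states that, for parents and losses fixed in advance, the expected cumulative loss of CBNN exceeds that of any policy $\hat{\boldsymbol y}$ by at most $\tilde{\mathcal O}((\rho+\Phi(\hat{\boldsymbol y})/\rho)\sqrt{KT})$. Apply this conditionally and take expectations. Given $\hat{\boldsymbol y}$, the expected loss of $\hat y_t$ is at most $\mu_t(\lambda)+[\![\hat y_t\notin\mathcal Y_t(\lambda)]\!]$. ∎

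The next lemma bounds separated sets of arbitrary trials by the packing number of the retained ones.

**Lemma 7.3.** *Let $0<z<\zeta\le1$ and $\lambda\ge500/(\zeta(\zeta-z))$, and write $\tau_t:=\tau_t(\lambda)$. Let $\mathcal S$ be a set of trials with finite $\tau_t$ such that, for all distinct $s,t\in\mathcal S$,*

$$\Delta_{s,t}+2\theta_s+2\theta_t\ge\zeta\min(\tau_s,\tau_t).$$

*Then $|\mathcal S|\le(3+2\log_2(144/\zeta))\Psi^\circ(z)$.*

*Proof.* Let $\kappa:=\zeta/32$, so that $\theta_t\le\kappa\tau_t$ by (1). Call $t\in\mathcal S$ *near* if $\kappa\tau_t\le\gamma_{w_t}$, and *far* otherwise.

Take distinct near trials $s,t$ and let $g:=\min(\gamma_{w_s},\gamma_{w_t})$. Suppose that $\Delta_{w_s,w_t}\le zg$. Then $y_{w_s}=y_{w_t}$, so $\gamma_{w_s}$ and $\gamma_{w_t}$ are both at most $2g$. By (1) we have $\theta_s,\theta_t\le\eta g$ and $\tau_s,\tau_t\ge(1-\eta)g$, where $\eta:=2/(\kappa\lambda)<(\zeta-z)/7$. The hypothesis now gives $z+6\eta\ge\zeta(1-\eta)$, a contradiction. So $t\mapsto w_t$ maps the near trials injectively onto a $z$-packing, and there are at most $\Psi^\circ(z)$ of them.

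Let $\mathcal N$ be a largest $z$-packing in $\mathcal R$. By maximality, each $r\in\mathcal R$ is within $z\gamma_r$ of an element of $\mathcal N$, which has the same action as $r$. For a far trial $t$, let $u_t$ be such an element for $w_t$. Let $v_t$ be such an element for a trial $r$ attaining $\tau_t$. Since $\gamma_r\le\Delta_{r,w_t}\le2\tau_t$, we have

$$\Delta_{t,u_t}\le2\kappa\tau_t,\qquad\tau_t\le\Delta_{t,v_t}\le3\tau_t.$$

Order $\mathcal N$ by farthest-first traversal [19], so that each element is as far as possible from its predecessors. Let $\mathcal N(x)$ consist of the first element and those further than $x$ from all their predecessors. Its elements are more than $x$ apart, and every element of $\mathcal N$ is within $x$ of one of them.

Fix an integer power $x$ of two and consider the far trials with $\tau_t\in[x,2x)$. For distinct such $s,t$ we have

$$\Delta_{u_s,u_t}\ge\zeta x-16\kappa x=\zeta x/2,\qquad x/2\le\Delta_{u_t,v_t}\le8x.$$

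Move $u_t$ and $v_t$ to nearest elements $u'_t$ and $v'_t$ of $\mathcal N(\zeta x/8)$. The $u'_t$ are then distinct, and $0<\Delta_{u'_t,v'_t}\le9x$.

Charge $t$ to $u'_t$ if $u'_t\notin\mathcal N(18x)$. Otherwise $v'_t\notin\mathcal N(18x)$, and we charge $t$ to $v'_t$. No element is charged twice in the first way. None is charged twice in the second way, since that would put two elements of $\mathcal N(18x)$ within $18x$ of each other. Hence there are at most $2|\mathcal N(\zeta x/8)\setminus\mathcal N(18x)|$ such trials. An element of $\mathcal N$ lies in this difference for at most $1+\log_2(144/\zeta)$ values of $x$, so summing over $x$ completes the proof. ∎

**Definition 7.4.** Let $\lambda_h:=1$. For $i=h-1,\dots,0$ let $\zeta_i:=1/(c(1+\lambda_{i+1}))$ and, if $i\ge1$, let $\lambda_i:=1000/\zeta_i^2$. Let $z_h:=\zeta_0$. Given $z\in(0,z_h)$, let $\lambda_0:=500/(\zeta_0(\zeta_0-z))$.

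Note that $z_1=1/(2c)$ and $\lambda_0>\dots>\lambda_h$. For $i\ge1$ we have $z\le\zeta_i/2$. So Lemma 7.3 applies to $(z,\zeta_i,\lambda_i)$ for every $i<h$.

**Definition 7.5.** Let $\hat y_1:=y_{w_1}$. For $t>1$, let $\hat y_t:=y_{w_t}$ if $d_t\ge1$ and $\hat y_{p_t}\notin\mathcal Y_t(\lambda_{d_t})$. Otherwise let $\hat y_t:=\hat y_{p_t}$. For $0\le i<h$ let

$$\mathcal B_i:=\{t>1\mid\hat y_{n_{i+1}(t)}\notin\mathcal Y_t(\lambda_i)\}.$$

By construction, $\hat y_t\in\mathcal Y_t(\lambda_i)$ whenever $d_t\ge i\ge1$. The event $t\in\mathcal B_i$ depends only on earlier levels, so it is independent of $d_t$.

**Lemma 7.6.** *We have $\mathbb E|\mathcal B_i|\in\mathcal O(\Psi^\circ(z)/q_{i+1})$.*

*Proof.* Take $t\in\mathcal B_i$ and let $p:=n_{i+1}(t)$. Then $\hat y_p=y_r$ for some $r\in\mathcal R$ with $\Delta_{r,p}\le\lambda_{i+1}\theta_p\le\lambda_{i+1}(\Delta_{p,t}+\theta_t)$. So, for every $s<t$ with $d_s\ge i+1$,

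$$\tau_t(\lambda_i)\le\Delta_{r,t}\le(1+\lambda_{i+1})(\Delta_{p,t}+\theta_t)\le(\Delta_{s,t}+\theta_t)/\zeta_i.$$

By Lemma 7.3, the set $\{t\in\mathcal B_i\mid d_t\ge i+1\}$ always has size $\mathcal O(\Psi^\circ(z))$. Its expected size is $q_{i+1}\mathbb E|\mathcal B_i|$. ∎

**Lemma 7.7.** *We have $\mathbb E[\Phi(\hat{\boldsymbol y})]\le\mathcal O(\beta\Psi^\circ(z))+q_h|\mathcal M|$.*

*Proof.* We count the trials $t>1$ with $\hat y_t\ne\hat y_{p_t}$, using Lemma 7.6.

- Those on a level $i\in[h-1]$ lie in $\mathcal B_i$. Their expected number is at most $q_i\mathbb E|\mathcal B_i|\in\mathcal O(\beta\Psi^\circ(z))$.
- The retained ones on level $h$ lie in $\mathcal B_{h-1}$, since $\mathcal Y_t(\lambda)=\{y_t\}$ for all $\lambda$. Their expected number is at most $q_h\mathbb E|\mathcal B_{h-1}|\in\mathcal O(\Psi^\circ(z))$.
- The held-out ones on level $h$ number at most $q_h|\mathcal M|$ in expectation.

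There are none on level $0$. ∎

Every trial with $\hat y_t\notin\mathcal Y_t(\lambda_0)$ lies in $\mathcal B_0$. Substituting Lemmas 7.6 and 7.7 and the values of $q_1$ and $q_h$ into Lemma 7.2 gives the regret bound, with $\lambda=\lambda_0$. The time bound for CBNN is part of [2, Theorem 3.3]. ■

## 8 Proof of Theorem 5.2

**Definition 8.1.** An *expert* marks some of the trials. It gives each marked trial $s$ an action and an offset $r_s\in\{0\}\cup\{2^{-i}\mid0\le i\le B\}$. On a marked trial it plays that trial's action. On an unmarked trial $t$ it plays the action of the earlier marked trial $s$ that minimises $\Delta_{s,t}+r_s$. Ties go to the earliest, and it plays action $1$ if there is no such $s$.

**Lemma 8.2.** *Let $\lambda:=500/(1-z)$. Some expert with $\mathcal O(\Psi^\circ(z))$ marks plays in $\mathcal Y_t(\lambda)$ on every trial $t$.*

*Proof.* Mark trial $1$. Then, in order, mark each trial $t$ on which the expert would otherwise play outside $\mathcal Y_t(\lambda)$. Give a marked trial $t$ the action $y_{w_t}$ and an offset in $[\theta_t,2\theta_t]$.

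Suppose that $t>1$ is marked and that $p$ was the minimiser. For every earlier marked $s$,

$$\tau_t(\lambda)\le\Delta_{w_p,t}\le\Delta_{p,t}+r_p\le\Delta_{s,t}+2\theta_s.$$

Lemma 7.3 with $\zeta=1$ bounds the number of marks after the first. ∎

Consider the prior that marks each trial independently with probability $1/T$ and draws actions and offsets uniformly. It gives the expert of Lemma 8.2 a probability $\pi$ with $\ln(1/\pi)\in\tilde{\mathcal O}(\Psi^\circ(z))$. With learning rate $\eta$, Exp4 has expected regret at most $\ln(1/\pi)/\eta+\eta KT/2$ against that expert (see [16] and [2, Section 4.1]). Taking $\eta=\rho/\sqrt{KT}$ proves the first claim.

For the second, let all non-zero distances be $1$ and let $\mathcal M=\emptyset$, so that $\Psi(z)=1$. Let $y_1=1$ and $y_2=2$, draw the other $y_t$ uniformly from $\{1,2\}$, and let $\ell_{t,a}:=[\![a\ne y_t]\!]$. The comparator has loss $0$, while any algorithm has expected loss at least $T/2-1$. ■

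## 9 Proof of Theorem 5.4

Since $\Psi^\circ$ is non-increasing, it suffices to treat $z=1/2$. Suppose that a polynomial-time algorithm learns at this scale with constants $A$ and $\lambda$. We will use planted samples to build a game in which $\Psi^\circ(1/2)$ is small and the comparator beats guessing. Null samples will give a game in which no learner beats guessing. Throughout, $n$ is sufficiently large.

**Definition 9.1.** Let $b:=32A$, $C:=2A^2(b+2)$, $T:=n^C$ and $N:=n^{b+2}$. Let $k\ge2C+2$ be given by Assumption 5.3 for $n^{2C+2}$ samples, and let $j:=k^2$. Define

$$J:=\left\lceil\frac{2\log_2T}{b}\right\rceil,\quad G:=\left\lceil\frac{J(b+1)}{k-1}\right\rceil,\quad W:=2(J+1)^j2^{bj}4^J,\quad\epsilon:=\frac{2^{-G}}{W}.$$

Both $4^J$ and $2^G$ are in $\mathcal O(T^{1/(8A)})$, and $N^A=T^{1/(2A)}$. Hence

$$1/\epsilon\in\tilde{\mathcal O}(T^{1/(4A)}),\qquad A(2N)^AT^{1-1/A}\in o(\epsilon T).\tag{2}$$

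We first construct the metric.

**Definition 9.2.** A *flag* is a pair $(v,H)$, where $H$ is an affine hyperplane of $\mathbb F_2^b$ and $v\in H$. Flags $(v,H)$ and $(v',H')$ are *opposite* if $v\notin H'$ and $v'\notin H$.

**Lemma 9.3.** *A set of flags with no two opposite contains at most a $2^{-b/2}$ fraction of all flags.*

*Proof.* For each point $v$ occurring in the set, let $V_v$ be the intersection of the hyperplanes paired with it. For two such points we have $v'\in V_v$ or $v\in V_{v'}$, as otherwise two flags would be opposite.

Order these points by increasing $|V_v|$. Among the first $i$, some $V_v$ contains $v$ and at least $(i-1)/2$ of the others. So the $i$-th point has $|V_v|\ge(i+1)/2$.

Of the $2^b-1$ hyperplanes through $v$, exactly $2^b/|V_v|-1$ contain $V_v$, which is at most a $1/|V_v|$ fraction. The fraction of all flags in the set is therefore at most

$$2^{-b}\sum_{i=1}^{2^b}\frac2{i+1}\le2b\,2^{-b}\le2^{-b/2}.\qquad∎$$

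**Definition 9.4.** A *literal* is a pair $(i,g)\in[n-1]\times\mathbb F_2$, and a *site* is a tuple of $b+1$ literals. A *context* has a site and a flag $(v_l,H_l)$ at each *location* $l\in[J]$, so it has $J(b+1)$ literal *positions*.

In a *random context*, the indices $i$ form a uniform tuple of distinct elements of $[n-1]$. The bits $g$ and the flags are uniform and independent.

Two contexts are *adjacent* if at some location they have the same site and opposite flags. We give each trial an independent random context. Distinct trials are at distance $1/2$ if their contexts are adjacent, and at distance $1$ otherwise. This is a metric.

**Lemma 9.5.** *With probability $1-o(1)$ there are no $N$ pairwise non-adjacent trials.*

*Proof.* A *pattern* assigns to each location and site a set of flags with no two opposite. A context *fits* the pattern if each of its $J$ flags lies in the set assigned to its location and site. Pairwise non-adjacent contexts all fit a common pattern.

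By Lemma 9.3, a random context fits a given pattern with probability at most $2^{-bJ/2}\le1/T$. So $N$ trials fit it with probability at most $\binom TNT^{-N}\le1/N!$. There are at most $2^{4^bJ(2n)^{b+1}}=2^{o(N)}$ patterns, and a union bound finishes the proof. ∎

We now construct the comparator and the losses. Fix a secret $\boldsymbol u$.

**Definition 9.6.** The *value* of the literal $(i,g)$ is $u_i+g$. At location $l$ of a context, let $x_l\in\mathbb F_2^b$ list the first $b$ values, and let $\sigma_l$ be $-1$ raised to the last value. For $\sigma\in\{+1,-1\}$ define

$$P_l^\sigma:=4\,[\![x_l\in H_l\wedge\sigma_l=\sigma]\!],\qquad Q_l:=2^b\,[\![x_l=v_l]\!],$$

$$M^\sigma:=\sum_{U\subseteq[J],\;|U|\le j}\ \prod_{l\in U}(Q_l-P_l^\sigma)\prod_{l\notin U}P_l^\sigma.$$

Let $M_t^\sigma$ be this quantity on trial $t$, and let $\mathcal R^\sigma:=\{t\mid M_t^\sigma\ne0\}$.

**Lemma 9.7.** *The sets $\mathcal R^+$ and $\mathcal R^-$ are disjoint, and no trial of one is adjacent to a trial of the other.*

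*Proof.* If $M^\sigma\ne0$ then one of its terms is non-zero. This has two consequences:

- We have $\sigma_l=\sigma$ for at least $J-j>J/2$ locations.
- At every location we have $x_l\in H_l$, and also $\sigma_l=\sigma$ unless $x_l=v_l$.

The first gives disjointness. Now suppose that trials from the two sets share a site at location $l$ and have opposite flags $(v,H)$ and $(v',H')$ there. They share $x_l$ and $\sigma_l$. Since $x_l\in H\cap H'$, it is neither $v$ nor $v'$. So $\sigma_l$ equals both $+1$ and $-1$, which is impossible. ∎

**Lemma 9.8.** *Fix the flags and regard $M^\sigma$ as a function of the $J(b+1)$ values.*

1. *Its mean over uniform values is $1$.*
2. *The absolute values of its Fourier coefficients sum to at most $W/2$.*
3. *Every character with a non-zero coefficient in $M^+-M^-$ involves more than $j$ positions.*

*Proof.* Both $P_l^\sigma$ and $Q_l$ have mean $1$, and different locations use disjoint positions. So only the term $U=\emptyset$ contributes to the mean, which gives the first claim.

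The sum of the absolute Fourier coefficients is a submultiplicative norm, and equals $1$ on the indicator of an affine subspace. So $P_l^\sigma$ has norm $4$ and $Q_l-P_l^\sigma$ has norm at most $4\cdot2^b$. There are at most $(J+1)^j$ terms, each of norm at most $2^{bj}4^J$. This gives the second claim.

If the sum defining $M^\sigma$ ran over all $U\subseteq[J]$, it would equal $\prod_lQ_l$, which does not depend on $\sigma$. So $M^+-M^-$ is a signed sum of terms with $|U|>j$. Each factor $Q_l-P_l^\sigma$ has mean zero, so every character of such a term involves a position from each location in $U$. ∎

**Definition 9.9.** The actions are $+1$ and $-1$. Given the contexts, draw independent signs $\xi_t$ with

$$\mathbb E[\xi_t]=\epsilon(M_t^+-M_t^-),$$

which lies in $[-1,1]$ by Lemma 9.8. Let $\ell_{t,a}:=(1-a\xi_t)/2$. We call this the *planted game*.

Learner sees only one loss per trial, so the dependence between the two losses of a trial does not affect the law of the game.

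**Lemma 9.10.** *For every secret, the cumulative loss of the algorithm in the planted game is at most $T/2-\epsilon T/4$ with probability at least $(1-o(1))\epsilon/2$.*

*Proof.* Because of the bits $g$, the values of a random context are uniform and independent of its flags. So for each $\sigma$ the variables $\epsilon M_t^\sigma$ are independent, lie in $[-1,1]$ and have mean $\epsilon$. By (2) and Hoeffding's inequality, with probability $1-o(1)$ we have $\sum_tM_t^\sigma\ge3T/4$ for both $\sigma$. Fix contexts for which this and the conclusion of Lemma 9.5 hold.

Retain $\mathcal R^+\cup\mathcal R^-$ and let $y_t:=\sigma$ on $\mathcal R^\sigma$. Both sets are non-empty, so by Lemma 9.7 every retained trial has $\gamma_t=1$. A $\frac12$-packing in $\mathcal R$ is thus a set of pairwise non-adjacent trials, and $\Psi^\circ(1/2)<N$.

On a held-out trial both actions have expected loss $1/2$. Hence

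$$\sum_t\mu_t(\lambda)=\frac T2-\frac\epsilon2\sum_t(M_t^++M_t^-)\le\frac T2-\frac{3\epsilon T}4.$$

By (2), the algorithm has expected cumulative loss at most $T/2-\epsilon T/2$. By Markov's inequality, its loss exceeds $T/2-\epsilon T/4$ with probability at most $(1-\epsilon)/(1-\epsilon/2)\le1-\epsilon/2$. ∎

It remains to simulate the game without knowing the secret.

**Lemma 9.11.** *There is a procedure that takes a guess for $u_n$, reads $\mathcal O(Gn)$ $k$-samples in expectation, and outputs a random context and a sign $\xi$ in expected polynomial time. In the null case, $\xi$ is uniform and independent of the context. In the planted case with a correct guess, the mean of $\xi$ given the context and the secret is $\epsilon(M^+-M^-)$.*

*Proof.* Draw the flags and the bits $g$. Compute the Fourier coefficients $\alpha_S$ of $M^+-M^-$, where $S$ ranges over sets of positions. This needs only the flags, and takes polynomial time since $J(b+1)\in\mathcal O(\ln n)$.

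Choose $S$ with probability $|\alpha_S|/W$. These probabilities sum to at most $1$ by Lemma 9.8. With the remaining probability, output uniform distinct indices and a uniform sign.

Given $S$, we have $|S|>k^2$. So we can split $S$ into groups of size $k$ or $k-1$, and there are at most $G$ groups. Fill in the indices as follows:

- For a group of size $k$, use the indices of a fresh sample and record its sign.
- For a group of size $k-1$, read samples until one has last index $n$. Use its other indices, and record its sign multiplied by $-1$ raised to the guess.
- Fill each position outside $S$ uniformly from $[n-1]$.

Repeat this filling, with the same $S$, until the indices are distinct elements of $[n-1]$. Each attempt succeeds with probability $1-o(1)$, and all admissible tuples are equally likely. We thus obtain a random context whose indices are independent of the flags, the bits and $S$.

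Let $\xi$ be the product of the recorded signs, the sign of $\alpha_S$, the factors $(-1)^g$ over the positions in $S$, and fresh noise signs. Use enough fresh noise signs that, together with the groups, they number $G$.

In the null case the recorded signs are uniform, and so is $\xi$. In the planted case with a correct guess, $\xi$ is $\operatorname{sign}(\alpha_S)\chi_S$ times $G$ independent noise signs, where $\chi_S$ is the character of $S$ at the values of the context. A noise sign has mean $1/2$. Averaging over $S$ gives the mean $2^{-G}\sum_S\alpha_S\chi_S/W=\epsilon(M^+-M^-)$. ∎

We can now build the distinguisher. It uses Lemma 9.11 to run the algorithm on $T$ separate games, with a fresh uniform guess for each game. It answers "planted" if the cumulative loss in some game is at most $T/2-\epsilon T/4$. It reads $\mathcal O(T^2Gn)\subseteq o(n^{2C+2})$ samples in expectation. So stopping it after $n^{2C+2}$ samples, or after a sufficiently large polynomial time, changes its answer with probability $o(1)$.

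In the null case each cumulative loss is binomial with parameters $T$ and $1/2$. The error probability is then at most $T\exp(-\epsilon^2T/8)\in o(1)$.

In the planted case the games are independent given the secret. By Lemma 9.10, each meets the threshold with probability at least $(1-o(1))\epsilon/4$. Since $\epsilon T\to\infty$, the error probability is again $o(1)$. This contradicts Assumption 5.3. ■

## 10 Proof of Theorem 6.1

Since $\Psi$ is non-increasing, we may assume that $z\ge1/2$. Choose a rational $f>1$ with $fz<1$, and $L\in\mathbb N$ with $f^L\ge4$. Note that $f<2$. Let $\epsilon:=T^{-1/(L+2)}$ and $\lambda:=2/(1-fz)$.

The algorithm runs CBNN with $\rho:=\sqrt{\epsilon T}$. It keeps sets $\mathcal H_0,\dots,\mathcal H_L$, initially empty except that $\mathcal H_0=\{1\}$. On trial $t>1$ it chooses $p_t$ as follows:

1. Let $n(t)$ be a nearest trial to $t$ in $\mathcal H_0$. Let $r_t$ be the least integer power of $f$ with $r_t\ge\Delta_{n(t),t}$. Add $t$ to $\mathcal H_0$ with probability $\epsilon$.
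2. For *stages* $i=1,\dots,L$: if some $s\in\mathcal H_i$ has $r_s=r_t$ and $\Delta_{s,t}\le f^{i-1}r_t$, set $p_t\leftarrow s$ and stop. Otherwise add $t$ to $\mathcal H_i$ with probability $\epsilon^{i+1}$.
3. If no parent has been found, we have reached stage $L+1$. Set $p_t\leftarrow n(t)$.

**Definition 10.1.** Let $g_t$ be the least radius of a closed ball about $t$ that contains retained trials with two different actions. Call $t>1$ *safe* if $\Delta_{p_t,t}\le fzg_{p_t}$. For $i\in[L+1]$, let $\mathcal W_i$ be the set of trials that reach stage $i$ and have $f^{i-1}r_t>fzg_t$.

Note that $g_t\ge\gamma_t$, $g_t\ge\theta_t$ and $|g_s-g_t|\le\Delta_{s,t}$.

**Lemma 10.2.** *If $t$ is safe and $p:=p_t$, then $y_{w_p}\in\mathcal Y_t(\lambda)$.*

*Proof.* This is clear if $y_{w_p}=y_{w_t}$. Otherwise, since $w_p$ and $w_t$ are both within $\Delta_{p,t}+\theta_t$ of $p$, we have $g_p\le\Delta_{p,t}+\theta_t$. So $\theta_t\ge(1-fz)g_p$, and $\Delta_{w_p,t}\le\theta_p+\Delta_{p,t}\le2g_p\le\lambda\theta_t$. ∎

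**Lemma 10.3.** *For all $i\in[L+1]$ we have $\mathbb E|\mathcal W_i|\in\mathcal O(\Psi(z)/\epsilon^i)$.*

*Proof.* A trial $t\in\mathcal W_1$ has $\Delta_{n(t),t}>zg_t$, so $\mathcal W_1\cap\mathcal H_0$ is a $z$-packing. Membership of $\mathcal W_1$ is settled before the coin for $\mathcal H_0$ is tossed. Hence $\epsilon\,\mathbb E|\mathcal W_1|\le\Psi(z)$.

Now let $i\in[L]$. A trial $t\in\mathcal W_{i+1}\setminus\mathcal W_i$ finds no parent at stage $i$ and has

$$zg_t<f^{i-1}r_t\le fzg_t.$$

Take two such trials $s<t$ that both join $\mathcal H_i$. If $r_s=r_t$, then $\Delta_{s,t}>f^{i-1}r_t>zg_t$. If $r_s$ and $r_t$ differ by a factor of at least $4$, then $g_s$ and $g_t$ differ by a factor of more than $2$, so $\Delta_{s,t}>\min(g_s,g_t)$.

Grouping these trials by $\log_fr_t$ modulo $L$ therefore splits them into at most $L$ sets, each a $z$-packing. Membership of $\mathcal W_{i+1}\setminus\mathcal W_i$ is settled before the coin for $\mathcal H_i$ is tossed, so $\epsilon^{i+1}\mathbb E|\mathcal W_{i+1}\setminus\mathcal W_i|\le L\Psi(z)$. The lemma follows by induction on $i$. ∎

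**Lemma 10.4.** *The expected number of unsafe trials is in $\mathcal O(\epsilon\Psi(z)T)$.*

*Proof.* For $i\in[L]$, Lemma 10.3 gives $\mathbb E|\mathcal W_i\cap\mathcal H_i|\le\epsilon^{i+1}\mathbb E|\mathcal W_i|\in\mathcal O(\epsilon\Psi(z))$. So all these intersections are empty except with probability $\mathcal O(\epsilon\Psi(z))$. Suppose that they are empty.

A trial that finds its parent $s$ at a stage $i\le L$ has $\Delta_{s,t}\le f^{i-1}r_s\le fzg_s$, so it is safe. A trial that reaches stage $L+1$ and is not in $\mathcal W_{L+1}$ has $4\Delta_{p_t,t}\le f^Lr_t\le g_t$. Then $g_{p_t}\ge3\Delta_{p_t,t}$, so it too is safe. Finally, $\mathbb E|\mathcal W_{L+1}|\in\mathcal O(\Psi(z)/\epsilon^{L+1})=\mathcal O(\epsilon\Psi(z)T)$. ∎

Let $\hat y_t:=y_{w_t}$ if $t$ lies in some $\mathcal H_i$, and $\hat y_t:=\hat y_{p_t}$ otherwise. Then $\mathbb E[\Phi(\hat{\boldsymbol y})]\in\mathcal O(\epsilon T)$. Every parent lies in some $\mathcal H_i$, so by Lemma 10.2 only unsafe trials can have $\hat y_t\notin\mathcal Y_t(\lambda)$. Lemmas 7.2 and 10.4 now give the theorem with $\delta:=1/(2L+4)$. ■

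## References

[1] S. Pasteris, C. Hicks and V. Mavroudis. A hierarchical nearest neighbour approach to contextual bandits. arXiv:2312.09332, 2023. A later version appeared in *TMLR*, 2025. We quote the arXiv version.

[2] S. Pasteris, C. Hicks and V. Mavroudis. Nearest neighbour with bandit feedback. *NeurIPS*, 2023. arXiv:2306.13773.

[3] S. Pasteris, A. Rumi, M. Thiessen, S. Saito, A. Miyauchi, F. Vitale and M. Herbster. Bandits with abstention under expert advice. *NeurIPS*, 2024.

[4] A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.

[5] L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer. Efficient classification for metric data. *IEEE Transactions on Information Theory*, 2014.

[6] O. Montasser, A. Shetty and N. Zhivotovskiy. Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks. arXiv:2504.10598, 2025.

[7] Y. Ashlagi, R. Livni, S. Moran and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

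[8] A. Meyerson. Online facility location. *FOCS*, 2001.

[9] M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 2005.

[10] P. Hart. The condensed nearest neighbor rule. *IEEE Transactions on Information Theory*, 1968.

[11] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[12] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[13] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.

[14] A. Blokhuis, A. E. Brouwer and Ç. Güven. Cocliques in the Kneser graph on the point-hyperplane flags of a projective space. *Combinatorica*, 2014.

[15] R. Krauthgamer and J. R. Lee. Navigating nets: simple algorithms for proximity search. *SODA*, 2004.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

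[17] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[18] K. Bangachev, G. Bresler, S. Tiegel and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.

[19] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.
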